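# Optimal Fixed-Budget Bounds for the (1+1)-ES: A Logarithmic Gain over the Scale-Invariant Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (1+1)-ES with isotropic Gaussian mutations is studied for arbitrary measurable objective functions and arbitrary non-anticipating step-size rules, which may use the distance to the optimum. Its expected log-progress in $n$ iterations is known to be at most $n\tau$, with equality for the scale-invariant algorithm on spherical functions. We determine the largest log-progress attainable with a prescribed probability $p\in(0,1)$. In every dimension $d$, and for $n\ge n_0(p)$, it equals
$$n\tau-\Phi^{-1}(p)\sqrt{nv}+\gamma\ln n+O_p(1/d),$$
where $v$ and $\gamma$ are explicit positive constants depending on $d$. The scale-invariant algorithm achieves only the first two terms, so its median distance to the optimum exceeds the best possible one by a factor of order $n^{\gamma}$. On spherical functions the bound is reached by an explicit rule that uses the distance, the budget and the target. No single algorithm obtains the logarithmic term at all large budgets.

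## 1 Introduction

Evolution Strategies (ESs) minimize a function on $\mathbb R^d$ by Gaussian perturbation and selection. Their theory has long been guided by one principle: the step-size should maximize the expected progress of the next iteration [2, 3]. On spherical functions this leads to the scale-invariant algorithm, whose step-size is a fixed multiple of the distance to the optimum [4, 5].

Jebalia, Auger and Liardet [1] justified this principle for the (1+1)-ES in finite dimension. They showed that the expected log-distance to a given point decreases by at most a constant $\tau$ per iteration, whatever the objective function. They also showed that the best scale-invariant algorithm attains this rate on spherical functions and satisfies a central limit theorem, with a variance that we denote by $v$.

Other bounds concern wider classes of algorithms, or realistic step-size rules. Jägersküpper [6] gave lower bounds for general isotropic sampling. Akimoto, Auger and Glasmachers [7] determined the expected hitting time of the one-fifth success rule on the sphere up to constant factors. Almost sure rates on strongly convex functions are given in [8], and further classes of functions are treated in [9, 10]. These results concern the leading order. For bit strings, maximizing the expected progress is optimal on OneMax up to lower-order terms [11], but is not exactly optimal [12].

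The central limit theorem of [1] describes one algorithm, whereas the optimality statement of [1] concerns only expectations. This leaves open whether another step-size rule can have a better median, or a better quantile. We show that the best log-progress attainable with probability $p$ in $n\ge n_0(p)$ iterations is
$$n\tau-\Phi^{-1}(p)\sqrt{nv}+\gamma\ln n+O_p(1/d),\qquad \gamma>0. \tag{1}$$
The optimum is taken over all objective functions and all non-anticipating rules, including those that know the distance. The remainder is the progress of a bounded number of iterations, uniformly in $d$. So the central limit theorem of [1] cannot be improved, but the scale-invariant algorithm can. To our knowledge, both the optimality of the second term and the existence of the third are new.

The improved rule takes more risk when it is behind its target and less when it is ahead. This idea is classical in gambling and stochastic control [13, 14]. Wagner, Shende and Altuğ [15] used it to improve the $\sqrt n$ term in channel coding, when several controls have maximal mean but different variances. Here the maximizer turns out to be unique, so any change of variance costs some mean. Heuristically, with $t$ iterations left, a relative change $\theta$ of the step-size costs $t\theta^2$ in mean and moves the standard deviation by $\theta\sqrt t$. Taking $|\theta|$ of order $t^{-1/2}$ gains a constant, and each dyadic range of $t$ gains it again.

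Section 2 gives the model and the properties of one iteration. Section 3 proves the bound for all algorithms, and Section 4 shows that it is reached on spherical functions. Section 5 shows that the logarithmic term is lost by scale-invariant rules, and at infinitely many budgets by any fixed algorithm. The results are discussed in Section 6.

## 2 Mathematical model

Let $(\mathcal F_n)$ be a filtration. For each $n$, the vector $\mathcal N_n$ has law $\mathcal N(0,I_d)$, is $\mathcal F_{n+1}$-measurable and is independent of $\mathcal F_n$. The step-size $\sigma_n>0$ is any $\mathcal F_n$-measurable random variable. Given a Borel function $f$ and a deterministic $X_0\neq0$, set
$$X_{n+1}=X_n+\mathbf 1_{\{f(X_n+\sigma_n\mathcal N_n)\le f(X_n)\}}\,\sigma_n\mathcal N_n .$$
An *algorithm* is any such process, so it includes the choice of $f$. Distances are measured to a fixed point, taken to be the origin. A *spherical function* is a strictly increasing function of $\|x\|$. Almost surely $X_n\ne0$ for all $n$. The log-progress and its quantiles are
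$$S_n=\ln\|X_0\|-\min_{k\le n}\ln\|X_k\|,\qquad Q_n(p)=\sup\{L:\ P(S_n\ge L)\ge p\}.$$

Write $\ln^-=\max(0,-\ln)$ and $G_k=\ln^-(\|X_k+\sigma_k\mathcal N_k\|/\|X_k\|)$. Iteration $k$ decreases $\ln\|X_k\|$ by at most $G_k$. Hence
$$S_n\le T_n:=G_0+\dots+G_{n-1},\quad\text{with equality for spherical } f. \tag{2}$$
By rotation invariance, the law of $G_k$ given $\mathcal F_k$ is that of
$$G(\sigma)=\ln^-\|e_1+\sigma\mathcal N\|\quad\text{at }\sigma=\sigma_k/\|X_k\|,$$
where $e_1$ is a unit vector and $\mathcal N\sim\mathcal N(0,I_d)$.

### Notations and preliminary results

Throughout, $Y$ is a standard real Gaussian variable with density $\varphi$ and distribution function $\Phi$. The vector $U$ is uniform on the unit sphere, and $\langle z\rangle=\sqrt{1+z^2}$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute; in particular they do not depend on $d$. A subscript $p$ allows dependence on $p$.

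Let $F_j(\sigma)=E[G(\sigma)^j]$, $F=F_1$ and $\tau=\max F$. By [1, Lemma 1], $F$ is continuous and positive on $(0,\infty)$ and tends to $0$ at both ends. Each $F_j$ is bounded, because
$$P(G(\sigma)>y)\le P(|1+\sigma Y|<e^{-y})\le Ce^{-y}.$$
Differentiating the Gaussian density gives $(\sigma\partial_\sigma)^kF_j=E[G^jP_k(\|\mathcal N\|^2)]$ for some polynomials $P_k$. So for fixed $d$, the map $u\mapsto F_j(e^u)$ is smooth with bounded derivatives. Finally,
$$F_j(\sigma)=E\,A_j(\sigma\|\mathcal N\|),\qquad A_j(r):=E\big[(\ln^-\|e_1+rU\|)^j\big]. \tag{3}$$

In [1], $\sigma_F$ denotes the smallest maximizer of $F$. We first show that there is no other.

**Lemma 1.** *For every $d\ge1$, $F$ has a unique maximizer $\sigma_F$, and $F''(\sigma_F)<0$.*

*Proof.* We claim that $A=A_1$ is first nondecreasing and then nonincreasing. Put $x=-\langle U,e_1\rangle$ and $\rho^2=\|e_1+rU\|^2=1-2rx+r^2$. Then $A$ is nonincreasing for $r\ge1$ and vanishes for $r\ge2$. For $d=1$ we have $A(r)=\frac12\ln^-|1-r|$, and the claim is clear.

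For $d\ge2$, $x$ has a density $\omega(x)$ proportional to $(1-x^2)^{(d-3)/2}$. Since $\rho^2\ge1-x^2$, $A$ is continuous by dominated convergence. For $0<r<1$,
$$A'(r)=\int_{r/2}^1\frac{x-r}{\rho^2}\,\omega(x)\,dx .$$
Substitute $y=(x-r)/\rho$, which increases from $-r/2$ to $1$. One has
$$1-x^2=\rho^2(1-y^2),\qquad \rho^2+2ry\rho=1-r^2,\qquad dx=\frac{\rho^2\,dy}{\rho+ry}.$$
Define $\alpha$ by $\sinh\alpha=ry/\sqrt{1-r^2}$. Then $\rho=\sqrt{1-r^2}\,e^{-\alpha}$ and $\rho+ry=\sqrt{1-r^2}\cosh\alpha$, so
$$A'(r)=(1-r^2)^{(d-3)/2}\int_{-r/2}^1y\,\frac{e^{-(d-2)\alpha}}{\cosh\alpha}\,\omega(y)\,dy .$$

For $d=2$ the integrand is odd in $y$, so $A'>0$ on $(0,1)$. For $d\ge3$ the fraction is a decreasing function of $\alpha\in\mathbb R$. The integrand therefore decreases with $r$ for either sign of $y$. Moreover, as $r$ grows the domain gains only points where the integrand is negative. So the integral decreases with $r$, which proves the claim.

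It follows that $\{A>\tau\}$ is an interval, with endpoints $r_1\le r_2\le2$. We now use the argument of Laguerre's rule of signs. For $\lambda=1/(2\sigma^2)$, (3) shows that
$$J(\lambda):=\int_0^\infty(A(r)-\tau)\,r^{d-1}e^{-\lambda r^2}dr$$
is a positive constant times $\lambda^{-d/2}(F(\sigma)-\tau)$. Also
$$(\partial_\lambda+r_1^2)(\partial_\lambda+r_2^2)J=\int_0^\infty(r^2-r_1^2)(r^2-r_2^2)(A(r)-\tau)\,r^{d-1}e^{-\lambda r^2}dr<0 .$$
By two applications of Rolle's theorem, $J$ has at most two zeros counted with multiplicity. Each maximizer of $F$ gives a zero of multiplicity at least two. Hence there is exactly one maximizer, and its multiplicity is exactly two. □

**Lemma 2.** *For every $d\ge1$, $F_2'(\sigma_F)>0$.*

*Proof.* Let $k(r)$ be the mean of the density of $e_1+\sigma\mathcal N$ over the sphere $\{\|x\|=r\}$. It is proportional to $e^{-r^2/2\sigma^2}I(r/\sigma^2)$, where
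$$I(x)=E\cosh(xU_1)=\sum_{j\ge0}a_jx^{2j},\qquad a_j>0.$$
Thus $k'(r)$ has the sign of $I'(x)/(xI(x))-\sigma^2$ at $x=r/\sigma^2$. From $EU_1^{2j+2}=\frac{2j+1}{d+2j}EU_1^{2j}$ we get
$$\frac{I'(x)}{xI(x)}=\frac{\sum_j(d+2j)^{-1}a_jx^{2j}}{\sum_ja_jx^{2j}} .$$
This is strictly decreasing in $x>0$, since $(d+2j)^{-1}$ decreases with $j$.

Put $D(y)=\partial_\sigma P(G(\sigma)>y)$. It is $O(e^{-dy})$ for fixed $d$, locally uniformly in $\sigma$. By the heat equation and the divergence theorem, $D(y)$ is a positive multiple of $k'(e^{-y})$. So $D$ has at most one zero, and can change sign only from negative to positive.

At $\sigma_F$ we have $\int_0^\infty D=F'(\sigma_F)=0$, so $D$ does change sign, at some $y_0$. Therefore
$$F_2'(\sigma_F)=2\int_0^\infty yD(y)\,dy=2\int_0^\infty(y-y_0)D(y)\,dy>0.\qquad\square$$

The constants in (1) can now be defined:
$$v=F_2(\sigma_F)-\tau^2>0,\qquad \gamma=\frac{F_2'(\sigma_F)^2}{8\,v\,|F''(\sigma_F)|}>0. \tag{4}$$
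To make our estimates uniform in $d$, we need the classical large-dimension limit [2, 3] together with its derivatives.

**Lemma 3.** *Fix $j\ge1$. As $d\to\infty$, the function $u\mapsto d^jF_j(e^u/d)$ and its first three derivatives converge, uniformly on $\mathbb R$, to*
$$\phi_j(u)=E\big[\big((e^uY-e^{2u}/2)^+\big)^j\big]$$
*and its derivatives. These limits vanish at $\pm\infty$.*

*Proof.* Constants here may depend on $j$. Let $\omega_d(x)$, proportional to $(1-x^2/d)_+^{(d-3)/2}$, be the density of $\sqrt d\,U_1$. Put $\ell=e^u$ and $g_d(w)=-\frac d2\ln(1-2w/d)$. A change of variables gives
$$d^jA_j(\ell/\sqrt d)=\int_0^{d/2}g_d(w)^j\,\ell^{-1}\omega_d(x)\,dw,\qquad x=\frac w\ell+\frac\ell2 .$$

The function $\omega_d$ and its first three derivatives converge locally uniformly to those of $\varphi$. For $d\ge18$ they are bounded by $C\langle x\rangle^3e^{-x^2/4}$. All $u$-derivatives of $x$ have modulus at most $x$, and $x^2=w^2/\ell^2+w+\ell^2/4$. Hence, for $k\le3$,
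$$\big|\partial_u^k\big(\ell^{-1}\omega_d(x)\big)\big|\le C\ell^{-1}e^{-x^2/5}\le C\,w^{-3/2}e^{-w/5}\cdot\ell^{1/2}e^{-\ell^2/20}.$$
The last factor tends to $0$ as $u\to\pm\infty$.

For $w\le d/4$ we have $g_d(w)\le2w$ and $g_d(w)\to w$. The range $w>d/4$ contributes $O(d^{j+1}e^{-d/20})$. Dominated convergence therefore proves the statement for $d^jA_j(e^u/\sqrt d)$.

By (3), $d^jF_j(e^u/d)$ is the average of this function over the random shift $\ln(\|\mathcal N\|/\sqrt d)$ of $u$. This shift tends to $0$ in probability and the limits are uniformly continuous, so the lemma follows. □

With $e^u=2s$ one has
$$\phi_1=2s\varphi(s)-2s^2\Phi(-s),\qquad \phi_2=4s^2\big((1+s^2)\Phi(-s)-s\varphi(s)\big).$$
Critical points of $\phi_1$ solve $\varphi(s)=2s\Phi(-s)$. Since $s\Phi(-s)/\varphi(s)=\int_0^\infty e^{-y-y^2/2s^2}dy$ increases from $0$ to $1$, there is a single solution, $s\approx0.6120$. At this point $\phi_1$ equals $\tau_\infty:=s\varphi(s)\approx0.2025$, and, with derivatives taken in $u$,
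$$\phi_2=-\phi_1''=2\tau_\infty(1-s^2)>0,\qquad \phi_2'=4\tau_\infty(1-2s^2)>0 .$$
So the conclusions of Lemmas 1 and 2 also hold in the limit. Moreover $d\sigma_F\to2s$, $d\tau\to\tau_\infty$, and
$$d^2v\to\tau_\infty(2-2s^2-\tau_\infty)\approx0.2123,\qquad d\gamma\to\frac{(1-2s^2)^2}{(1-s^2)(2-2s^2-\tau_\infty)}\approx0.0960. \tag{5}$$

For $\theta\in\mathbb R$, define the normalized increment and its moments by
$$\xi=\frac{G(\sigma_Fe^\theta)-\tau}{\sqrt v},\qquad m_j(\theta)=E\xi^j .$$
Put
$$h=-m_1''(0),\qquad b=m_2'(0),\qquad \kappa=m_3(0),\qquad \mu=b/\sqrt{8h}.$$
Then (4) reads $\gamma=\mu^2\sqrt v$. We measure the deviation from $\sigma_F$ by $\nu=\operatorname{sign}(\theta)\sqrt{-m_1(\theta)}$.

**Lemma 4.** *The numbers $h$, $b$, $d\tau$ and $d\sqrt v$ lie in $[c,C]$. For all $d$ and $\theta$, one has $m_{12}\le C$, $|\nu|\le C$, $|\nu-\theta\sqrt{h/2}|\le C\theta^2$, and*
$$m_1=-\nu^2,\qquad m_2=1+4\mu\nu+O(\nu^2),\qquad m_3=\kappa+O(|\nu|). \tag{6}$$

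*Proof.* The four numbers are positive for each $d$ and have positive limits. For $j\le12$, the $m_j$ and their first three derivatives are bounded for each $d$. By Lemma 3 they converge uniformly, so they are bounded uniformly in $d$. In particular $\nu^2=h\theta^2/2+O(|\theta|^3)$. Dividing by $|\nu|+|\theta|\sqrt{h/2}$ gives $|\nu-\theta\sqrt{h/2}|\le C\theta^2$.

On some interval $|\theta|\le\theta_0$ independent of $d$ we thus have $|\nu|\ge c|\theta|$, and (6) is Taylor's formula. Outside this interval $|\nu|\ge c$. Indeed, for each $d$ and in the uniform limit, the mean progress has a unique maximizer and vanishes at both ends. There (6) follows from boundedness. □

For a given algorithm we write $\sigma_k=\sigma_Fe^{\theta_k}\|X_k\|$ and $\xi_k=(G_k-\tau)/\sqrt v$. Given $\mathcal F_k$, the variable $\xi_k$ has the law of $\xi$ at $\theta=\theta_k$.

## 3 Lower bounds on the distance for a fixed budget

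We construct upper and lower solutions of the dynamic programming equation for the probability of reaching a target. This is a standard method for controlled random walks; see for instance [16]. The difficulty is that an error of order $t^{-2}$, made when $t$ iterations remain, is too large to be summed directly. It is absorbed by a correction term.

For an integer $t\ge1$ and real numbers $z,\theta$, put $\varepsilon=t^{-1/2}$ and
$$z'=z\sqrt{1+\varepsilon^2}+\varepsilon\xi-\mu^2\varepsilon\ln(1+\varepsilon^2). \tag{7}$$
For a sequence of functions $w=(w_t)$, write $\mathcal Dw=E\,w_t(z')-w_{t+1}(z)$.

**Lemma 5.** *If $|\chi^{(j)}(z)|\le C\langle z\rangle^{-3-j}$ for $1\le j\le4$, then, uniformly in $t,z,\theta$,*
$$E\chi(z')-\chi(z)=\Big(\varepsilon m_1+\frac{\varepsilon^2z}2-\mu^2\varepsilon^3\Big)\chi'+\frac{\varepsilon^2m_2+\varepsilon^3zm_1}2\,\chi''+\frac{\varepsilon^3m_3}6\,\chi'''+O(\varepsilon^4\langle z\rangle^{-3}).$$

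*Proof.* We have $\Delta:=z'-z=\varepsilon\xi+\varepsilon^2z/2-\mu^2\varepsilon^3+O(\varepsilon^4\langle z\rangle)$. So for $j\le3$, the displayed coefficient of $\chi^{(j)}$ is $E\Delta^j/j!$ up to $O(\varepsilon^4\langle z\rangle^j)$.

A point $\zeta$ between $z$ and $z'$ has the form $\lambda z+O(1+|\xi|)$ with $\lambda\ge1$. Hence $\langle z\rangle\le C(1+|\xi|)\langle\zeta\rangle$. Also $|\Delta|\le C\varepsilon(1+|\xi|)\langle z\rangle$. The Taylor remainder is therefore at most $C\varepsilon^4(1+|\xi|)^{11}\langle z\rangle^{-3}$, and $m_{12}\le C$. □

**Proposition 1.** *There are absolute constants $t_*\in\mathbb N$ and $z_*>0$, and functions $w_t^\pm$, such that the following hold for all $t\ge t_*$ and all $z$.*

1. *$|w_t^\pm(z)-\Phi(z)|\le Ct^{-1/2}$.*
2. *$w^+_{t_*}(z)\ge\mathbf 1_{\{z\ge z_*\}}$ and $w^-_{t_*}(z)\le\mathbf 1_{\{z\ge-z_*\}}$.*
3. *If $w^+_{t+1}(z)<1$, then $\mathcal Dw^+\le0$ for every $\theta$.*
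4. *$\mathcal Dw^-\ge0$ when $\theta$ equals*
$$\vartheta_t(z):=-\frac b{2h}\,\frac z{\sqrt t}\,\mathbf 1_{\{|z|\le t^{1/4}\}}. \tag{8}$$

*Proof.* **The main term.** Let $a=\mu^2+\kappa/6$ and
$$u_t(z)=\Phi(z)+a\,t^{-1/2}g(z),\qquad g(z)=z^2\varphi(z).$$
Apply Lemma 5 to $\Phi$ and to $g$. Use also $(t+1)^{-1/2}=\varepsilon-\varepsilon^3/2+O(\varepsilon^5)$ and $g''+zg'+g=2(1-z^2)\varphi$. This gives
$$\begin{aligned}\mathcal Du={}&\Big[\varepsilon m_1-\tfrac12\varepsilon^2z(m_2-1)-\mu^2\varepsilon^3-\tfrac12\varepsilon^3z^2m_1+\tfrac16\varepsilon^3m_3(z^2-1)\Big]\varphi\\&+a\Big[\varepsilon^2m_1g'+\tfrac12\varepsilon^3(m_2-1)g''+\varepsilon^3(1-z^2)\varphi\Big]+O(\varepsilon^4\langle z\rangle^{-3}).\end{aligned}$$
Insert (6). By the choice of $a$, the leading terms form a square:
$$\big[-\varepsilon\nu^2-2\mu\varepsilon^2z\nu-\mu^2\varepsilon^3z^2\big]\varphi=-\varepsilon\eta^2\varphi,\qquad \eta:=\nu+\mu\varepsilon z .$$
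The other terms in the brackets contribute $O\big((\varepsilon^2\nu^2+\varepsilon^3|\nu|)\langle z\rangle^4\varphi\big)$. We have $\varepsilon^3|\nu|\le\varepsilon^2\nu^2+\varepsilon^4$ and
$$\nu^2\le2\eta^2+C\varepsilon^2z^2. \tag{9}$$
Therefore
$$|\mathcal Du+\varepsilon\eta^2\varphi|\le C\varepsilon^2\eta^2\langle z\rangle^4\varphi+C\varepsilon^4\langle z\rangle^{-3}.$$
If $C\varepsilon\langle z\rangle^4\le\frac12$, the first term on the right is at most $\frac12\varepsilon\eta^2\varphi$. Otherwise it is $O(\varepsilon^4\langle z\rangle^{14}\varphi)$, because $\eta=O(\langle z\rangle)$. In both cases,
$$|\mathcal Du+\varepsilon\eta^2\varphi|\le\tfrac12\varepsilon\eta^2\varphi+C_1\varepsilon^4\langle z\rangle^{-3}. \tag{10}$$

**The correction.** The operator $\mathcal M\chi=\frac12\chi''+\frac12z\chi'+\chi$ satisfies
$$\mathcal M\varphi=\tfrac12\varphi,\qquad \mathcal M\langle z\rangle^{-3}=-\tfrac12\langle z\rangle^{-3}+O(\langle z\rangle^{-5}).$$
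So for a large constant $B$, the function $\psi=\langle z\rangle^{-3}-B\varphi$ satisfies $\mathcal M\psi\le-\frac14\langle z\rangle^{-3}$ everywhere. For $r_t=\psi/t$, Lemma 5 and (6) give
$$\mathcal Dr=-\varepsilon^3\nu^2\psi'+\varepsilon^4\mathcal M\psi+O(\varepsilon^4|\nu|\langle z\rangle^{-5})+O(\varepsilon^5\langle z\rangle^{-3}).$$
The third term is at most $\varepsilon^3\nu^2\langle z\rangle^{-4}+C\varepsilon^5\langle z\rangle^{-6}$. Hence, for large $t$,
$$\mathcal Dr\le\varepsilon^3\nu^2\,\Gamma-\tfrac16\varepsilon^4\langle z\rangle^{-3},\qquad \Gamma:=\langle z\rangle^{-4}-\psi'.$$
Here $|\Gamma|\le C\langle z\rangle^{-4}$. Also $\Gamma<0$ near $-\infty$, where $\psi'\sim3z^{-4}$.

Set $M=6(C_1+1)$ and $w^\pm=u\pm Mr$. Point 1 is clear. With (10) we obtain
$$\mathcal Dw^+\le-\tfrac12\varepsilon\eta^2\varphi+M\varepsilon^3\nu^2\Gamma-\varepsilon^4\langle z\rangle^{-3}, \tag{11}$$
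$$\mathcal Dw^-\ge-\tfrac32\varepsilon\eta^2\varphi-M\varepsilon^3\nu^2\Gamma+\varepsilon^4\langle z\rangle^{-3}. \tag{12}$$
For large $t$ we also have
$$\Big|w_t^\pm-\Phi\mp\frac M{t\langle z\rangle^3}\Big|\le Ct^{-1/2}\langle z\rangle^2\varphi\le\frac12\Phi(-|z|)+\frac M{2t\langle z\rangle^3}. \tag{13}$$
For $|z|\le t^{1/8}$ the last inequality follows from $\Phi(-|z|)\ge c\varphi/\langle z\rangle$. For larger $|z|$ it follows from the decay of $\varphi$.

**Point 3.** By (9),
$$M\varepsilon^3\nu^2\Gamma\le C_2\varepsilon^3\eta^2\langle z\rangle^{-4}+C_2\varepsilon^5\langle z\rangle^{-2}.$$
So the right side of (11) is nonpositive if $\Gamma(z)\le0$, or if
$$2C_2\varepsilon^2\langle z\rangle^{-4}\le\varphi(z)\quad\text{and}\quad C_2\varepsilon\langle z\rangle\le1. \tag{14}$$
Choose $z_1\ge\max(1,2C_2)$ such that $\Gamma\le0$ on $(-\infty,-z_1]$. On $[-z_1,z_1]$, (14) holds for large $t$.

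Now let $z>z_1$ and $w^+_{t+1}(z)<1$. Then (13) gives
$$\frac{M}{(t+1)\langle z\rangle^{3}}<3\Phi(-z)\le3\varphi(z).$$
As $M\ge6$, this yields $\varepsilon^2\langle z\rangle^{-3}\le\varphi(z)$, which implies the first condition in (14). It also forces $z=O(\sqrt{\ln t})$, which implies the second for large $t$.

**Point 4.** Let $\theta=\vartheta_t(z)$. If $|z|\le t^{1/4}$, Lemma 4 gives $\eta=O(\varepsilon^2z^2)$ and $\nu^2\le C\varepsilon^2z^2\le C\varepsilon^{3/2}|z|$. If $|z|>t^{1/4}$, then $\nu=0$ and $|\eta|=\mu\varepsilon|z|\le C\varepsilon^2|z|^3$. In both cases the first two terms on the right of (12) are $O(\varepsilon^{9/2}\langle z\rangle^{-3})$. So $\mathcal Dw^-\ge0$ for large $t$.

**Point 2.** Fix $t_*$ large enough for all of the above. Choose $z_*>0$ such that $3\Phi(-z)\le M/(t_*\langle z\rangle^3)$ for $z\ge z_*$. By (13), $w^+_{t_*}\ge0$ and $w^-_{t_*}\le1$ everywhere. Again by (13), $w^+_{t_*}\ge1$ on $[z_*,\infty)$ and $w^-_{t_*}\le0$ on $(-\infty,-z_*]$. □

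Given a budget $n$ and a target $L$, put $t_k=t_*+n-k$ for $0\le k\le n$. Define the normalized leads
$$Z_k^\pm=\frac{T_k+(n-k)\tau+\gamma\ln(t_k/t_*)-L\pm z_*\sqrt{vt_*}}{\sqrt{vt_k}} .$$
Since $\gamma=\mu^2\sqrt v$, the step from $Z_k^\pm$ to $Z_{k+1}^\pm$ is (7) with $t=t_{k+1}$ and $\xi=\xi_k$. Moreover,
$$\{T_n\ge L\}=\{Z_n^\pm\ge\pm z_*\}. \tag{15}$$
With $x=(n\tau+\gamma\ln n-L)/\sqrt{nv}$, we have $Z_0^\pm=x\sqrt{n/(n+t_*)}+O(n^{-1/2})$. Since $\varphi(x)$ and $x\varphi(x)$ are bounded, point 1 gives
$$w^\pm_{t_0}(Z_0^\pm)=\Phi(x)+O(n^{-1/2}). \tag{16}$$

**Theorem 1 (Bound for all algorithms).** *There is an absolute constant $C$ such that, for all $d\ge1$, $n\ge1$ and $L\in\mathbb R$, every algorithm satisfies*
$$P(S_n\ge L)\le\Phi\Big(\frac{n\tau+\gamma\ln n-L}{\sqrt{nv}}\Big)+\frac C{\sqrt n}.$$

*Proof.* The bounded process $\min\{1,w^+_{t_k}(Z_k^+)\}$ is a supermartingale. This is trivial when its value is $1$, and follows from point 3 otherwise. By (2), (15) and point 2, its final value is at least $\mathbf 1_{\{S_n\ge L\}}$. Its initial value is bounded by (16). □

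## 4 Spherical functions and a budget-dependent algorithm

Given $n$ and $L$, consider the rule
$$\sigma_k=\sigma_F\|X_k\|\exp\big(\vartheta_{t_{k+1}}(Z_k^-)\big),\qquad 0\le k<n, \tag{17}$$
with $\vartheta$ defined in (8). On a spherical function $T_k=\ln(\|X_0\|/\|X_k\|)$. So, like the scale-invariant rule, (17) observes only the distance to the optimum. Apart from a truncation, it lowers the log-step-size in proportion to the current lead per remaining iteration.

**Theorem 2 (The bound is reached).** *There is an absolute constant $C$ such that, for all $d\ge1$, $n\ge1$ and $L\in\mathbb R$, rule (17) on a spherical function satisfies*
$$P(S_n\ge L)\ge\Phi\Big(\frac{n\tau+\gamma\ln n-L}{\sqrt{nv}}\Big)-\frac C{\sqrt n}.$$

*Proof.* By point 4 of Proposition 1, $w^-_{t_k}(Z_k^-)$ is a bounded submartingale. By point 2, (15) and the equality in (2), its final value is at most $\mathbf 1_{\{S_n\ge L\}}$. Its initial value is given by (16). □

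Let $Q_n^*(p)$ be the supremum of $Q_n(p)$ over all algorithms. Let $n^*(L,p)$ be the least $n$ for which some algorithm has $P(S_n\ge L)\ge p$. The two theorems give our main result.

**Corollary 1.** *Let $0<p<1$ and $q=\Phi^{-1}(p)$. For all $d\ge1$ and $n\ge n_0(p)$,*
$$Q_n^*(p)=n\tau-q\sqrt{nv}+\gamma\ln n+O_p(1/d).$$
*For all $d\ge1$ and $\Lambda:=L/\tau\ge\Lambda_0(p)$,*
$$n^*(L,p)=\Lambda+q\,\frac{\sqrt v}{\tau}\sqrt\Lambda-\frac\gamma\tau\ln\Lambda+O_p(1).$$

*Proof.* Take $L=n\tau-q\sqrt{nv}+\gamma\ln n\pm K\sqrt v$. The argument of $\Phi$ in the two theorems is then $q\mp K/\sqrt n$. For $n\ge K^2$, the value of $\Phi$ differs from $p$ by at least $c_pK/\sqrt n$. This exceeds $C/\sqrt n$ when $K=K(p)$ is large. Since $\sqrt v\le C/d$, the first formula follows.

For the second, let $n$ be the sum of the three displayed terms plus a bounded offset $K$. By Lemma 4, $\sqrt v/\tau$ and $\gamma/\tau$ are bounded. For large $\Lambda$ the first formula therefore gives $Q_n^*(p)/\tau=\Lambda+K+O_p(1)$, with an implied constant independent of $K$. Take $K$ large of either sign, and use that $Q_n^*(p)$ is nondecreasing in $n$. □

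## 5 Algorithms that miss the logarithmic term

We keep the notation $q=\Phi^{-1}(p)$. The first result covers all scale-invariant algorithms, even if their constant is tuned to the budget or varies with time.

**Proposition 2.** *Let $\sigma_k=s_k\|X_k\|$ with deterministic $s_k>0$, which may depend on $n$ and $p$. For $n\ge n_0(p)$ and every $f$,*
$$Q_n(p)\le n\tau-q\sqrt{nv}+C_p/d .$$
*If $f$ is spherical and $s_k=\sigma_F$ for all $k$, then $Q_n(p)=n\tau-q\sqrt{nv}+O_p(1/d)$.*

*Proof.* The $\xi_k$ are now independent. Their sum has mean $-\Delta$, where $\Delta=\sum_{k<n}\nu(\theta_k)^2$. By (6) and the Cauchy–Schwarz inequality, its variance is $\Sigma^2=n+O(\sqrt{n\Delta})$. Hence $|\Sigma-\sqrt n|\le C\sqrt\Delta$. Let $y$ be the largest level that this sum reaches with probability at least $p$.

Suppose that $\Sigma\ge\sqrt n/2$. By the Berry–Esseen theorem [17, XVI.5], the standardized sum has a distribution function within $C\Sigma^{-3}\sum_kE|\xi_k-E\xi_k|^3\le Cn/\Sigma^3$ of $\Phi$. Thus
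$$y=-\Delta-q\Sigma+O_p(1)\le-q\sqrt n-\Delta+C_p\sqrt\Delta+C_p\le-q\sqrt n+C_p' .$$
If instead $\Sigma<\sqrt n/2$, then $\Delta\ge cn$. Chebyshev's inequality gives $y\le-cn+\sqrt{n/p}$, which is smaller for large $n$.

The first claim now follows from (2). For the second, $\Delta=0$, $\Sigma=\sqrt n$, and (2) is an equality. □

Rule (17) depends on the budget. The next theorem shows that this cannot be avoided.

**Theorem 3 (No algorithm gains at every budget).** *For every $p\in(0,1)$ and every algorithm,*
$$\liminf_{n\to\infty}\big(Q_n(p)-n\tau+q\sqrt{nv}\big)\le C_p/d .$$

*Proof.* Constants in this proof may depend on $p$. We combine Lindeberg's replacement argument with an equation of Stein's type.

**A test function.** The function $R(z)=\int_0^\infty e^{zy-y^2/2}dy$ and all its derivatives are positive. It satisfies $R''=zR'+R$, and $R^{(j)}(z)\sim j!\,|z|^{-j-1}$ as $z\to-\infty$. Define
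$$\chi(z)=c_-R(z)\ \ (z\le-q),\qquad \chi(z)=1-c_+R(-z)\ \ (z\ge-q),$$
where $c_\pm>0$ are chosen so that $\chi$ is $C^1$. Then $0<\chi<1$ and $c\langle z\rangle^{-2}\le\chi'\le C\langle z\rangle^{-2}$. For $z\neq-q$ we have $|\chi''|\le C\langle z\rangle^{-3}$ and
$$\chi''=H-\mathbf 1_{\{z>-q\}},\qquad H:=z\chi'+\chi .$$
The functions $H$ and $z\chi'$ are bounded and Lipschitz. Gaussian integration by parts gives $E\chi(Y)=p$.

We use the following consequence of (6) twice. If $0\le\alpha\le C$ and $|\beta|\le C\alpha$, then for all $\theta$ and all $\varepsilon>0$,
$$\varepsilon m_1\alpha+\tfrac12\varepsilon^2(m_2-1)\beta\le\alpha\big(-\varepsilon\nu^2+C\varepsilon^2|\nu|\big)\le C\varepsilon^3. \tag{18}$$
For a constant $K>0$ to be chosen, put $W_k=\xi_0+\dots+\xi_{k-1}-K$ and $a_k=E\chi(W_k/\sqrt k)$. The constants below do not depend on $K$.

**An upper bound on $a_N$.** Let $\chi_s(x)=E\chi(x+\sqrt s\,Y)$ for $0\le s\le1$. For $s>0$ we have $0\le\chi_s'\le C$, $|\chi_s''|\le C\chi_s'$ and $|\chi_s'''|\le C/\sqrt s$. Take $\varepsilon=N^{-1/2}$ and $s=(N-k-1)/N$, with $Y$ independent of the algorithm. For $k<N-1$, Taylor's formula and (18) give
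$$E\chi_s(\varepsilon W_k+\varepsilon\xi_k)-E\chi_s(\varepsilon W_k+\varepsilon Y)\le C\varepsilon^3/\sqrt s .$$
For $k=N-1$ this difference is at most $C\varepsilon^2$, since $m_1\le0$ and $\chi''$ is bounded. The differences telescope. For $N\ge K^2$ we obtain
$$a_N\le E\chi(Y-K/\sqrt N)+\frac C{\sqrt N}\le p-\frac{cK-C}{\sqrt N}. \tag{19}$$

**A recursion for $a_k$.** Now take $\varepsilon=k^{-1/2}$ and $z=\varepsilon W_k$, so that $W_{k+1}/\sqrt{k+1}=(z+\varepsilon\xi_k)/\sqrt{1+\varepsilon^2}$. Since $z^2\chi''$ is bounded and $z\chi'$ is bounded and Lipschitz,
$$\chi\big(W_{k+1}/\sqrt{k+1}\big)=\chi(z+\varepsilon\xi_k)-\tfrac12\varepsilon^2z\chi'(z)+O\big(\varepsilon^3(1+|\xi_k|)\big).$$
Consider the event
$$B_k=\{z\ge-q+\varepsilon\tau/\sqrt v\}=\{T_k\ge k\tau-q\sqrt{kv}+K\sqrt v+\tau\}.$$
Because $\xi_k\ge-\tau/\sqrt v$, on $B_k$ the whole segment from $z$ to $z+\varepsilon\xi_k$ lies in $[-q,\infty)$. Set $\beta=H(z)-\mathbf 1_{B_k}$. Whether or not $B_k$ occurs, $\chi''\le\beta+C\varepsilon|\xi_k|$ almost everywhere on this segment. Hence
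$$E[\chi(z+\varepsilon\xi_k)\mid\mathcal F_k]\le\chi(z)+\varepsilon m_1\chi'(z)+\tfrac12\varepsilon^2m_2\beta+C\varepsilon^3 .$$
The number $\beta$ is bounded, and equals $\chi''(z)$ for $z$ outside a fixed bounded interval. So $|\beta|\le C\chi'(z)$, and (18) applies. Taking expectations,
$$a_{k+1}\le a_k+\frac{a_k-P(B_k)}{2k}+C_3k^{-3/2}. \tag{20}$$

**Conclusion.** Put $\delta_k=p-a_k-2C_3/\sqrt k$. By (19), we can choose $K=K(p)$ so that $\delta_N>0$ for all $N\ge K^2$. Suppose that $P(B_k)\ge p$ for all large $k$. Then (20) gives $\delta_{k+1}\ge(1+\frac1{2k})\delta_k$ for all large $k$, so $\delta_k\to\infty$. This contradicts $\delta_k\le1$.

Thus $P(B_k)<p$ for infinitely many $k$. The theorem follows from (2) and $K\sqrt v+\tau\le C_p/d$. □

## 6 Discussion and conclusion

Corollary 1 gives the least number of iterations in which a (1+1)-ES can reach a sufficiently high accuracy with probability $p$, up to an additive constant that depends only on $p$. It also shows how far the results of [1] can be improved. The rate $\tau$ and the Gaussian term of the central limit theorem are optimal among all objective functions and all non-anticipating step-size rules. The scale-invariant algorithm fails at the next order: by Proposition 2, each fixed quantile of its distance exceeds the best possible one by a factor $n^\gamma e^{O_p(1/d)}$. This holds in every dimension, since $\gamma>0$.

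The gain is unbounded but grows slowly. By (5), $\gamma/\tau$ tends to about $0.474$, so in large dimension rule (17) saves about $0.474\ln n$ iterations out of $n$. Like the scale-invariant rule, it uses the distance to the optimum, and is therefore a benchmark rather than a practical method. It also needs the budget. By Theorem 3, no single algorithm improves on the scale-invariant one by a factor tending to infinity with $n$.

Sections 3 and 4 use the law of one step only through Lemma 4. The same expansion therefore holds for any controlled random walk whose normalized increments satisfy the moment estimates of that lemma. We have not determined whether the remainder in Corollary 1 converges as $n\to\infty$, nor the best gain when the budget is only known to lie in an interval.
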